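# Higher Order Matching Pursuit Is as Slow as the Worst Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher order matching pursuit builds a tensor from greedily selected rank-one terms. For matrices of unit nuclear norm, its error after $k$ steps is at most $k^{-1/2}$. For the worst dictionary in a Hilbert space, the exponent of matching pursuit is only $a_*=0.1827\ldots$. We show that rank-one tensors of order three already contain this worst case. First, any finite part of a run with nonincreasing coefficients, over any dictionary, is reproduced up to replication by exact rank-one deflation of a symmetric third-order tensor. Second, if the selection step only guarantees an approximation ratio $\beta<1$, then the size-independent exponent is at most $a_*$ in every order $N\ge3$, even for a target of rank one. This is sharp as $\beta\to1$. The relaxed and orthogonal updates keep the exponent $1/2$.

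## I. Introduction

Greedy methods are attractive for low rank tensor learning because each iteration computes and stores a single rank-one tensor. Yang, Mehrkanoon and Suykens [1] extended matching pursuit [2] to this setting, with a plain update (HoMP), a relaxed update (HoRMP) and an orthogonal update (HoOMP). Since finding the best rank-one term is NP-hard [3], they allow any term whose correlation with the gradient is at least $\beta$ times the optimum.

The analysis in [1] gives the same linear rate for all three updates, with a contraction factor that tends to one as the tensor grows. The storage advantage of these methods, however, concerns iteration counts that are small relative to the tensor. It is therefore natural to ask for the rate that holds independently of the size, and whether the three updates differ in it.

For targets of bounded nuclear norm, HoRMP and HoOMP have error $O(k^{-1/2})$ by a classical argument [4], [5]. Exact HoMP on matrices does too, since it computes the singular value decomposition. Over a general dictionary, the plain update has exponent $a_*=0.1827\ldots$ [7], [10], but the dictionaries showing this are built for the purpose. The rank-one dictionary is fixed and has a continuum of elements, any of which could offer a shortcut. We prove that from order three on, this structure does not prevent the slow behavior.

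Our contribution is as follows.

1. Third-order tensors are universal. Exact HoMP reproduces any finite part of a run with nonincreasing coefficients, each step being replaced by $M$ steps (Theorem 1). No tie-breaking is involved.
2. For every $N\ge3$ and $\beta<1$, the size-independent exponent of HoMP is at most $a_*$, and it tends to $a_*$ as $\beta\to1$ (Theorems 2 and 3). Accuracy $\varepsilon$ can thus cost HoMP $\varepsilon^{-5.4}$ iterations, against $O(\varepsilon^{-2})$ for the other two updates.

Sect. II formulates the problem. Sect. III discusses related work and constructs the simulation of a dictionary. Sect. IV proves the convergence results, and Sect. V concludes.

### A. Preliminaries on tensors

All spaces are real, and $|x|$ is the Euclidean norm. An *atom* is a rank-one tensor of unit Frobenius norm. The spectral norm $\|\mathcal A\|_2$ is the largest inner product of $\mathcal A$ with an atom, and the nuclear norm $\|\mathcal A\|_*$ is its dual. We write $\mathcal A(x,y,z)=\langle\mathcal A,x\otimes y\otimes z\rangle$ and $\mathcal A(x)=\mathcal A(x,x,x)$. For a symmetric third-order tensor, Banach's theorem [15] states that $\|\mathcal A\|_2=\max_{|x|=1}\mathcal A(x)$.

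These norms do not change when the mode spaces are enlarged, or when fixed unit vectors are appended as further modes. Hence examples of order three give examples of every order $N\ge3$.

A vector is *new* if it is orthogonal to all vectors used so far. We write $\mathcal A\oplus\mathcal E$ for a sum of tensors supported on orthogonal subspaces in every mode. Its spectral norm is $\max(\|\mathcal A\|_2,\|\mathcal E\|_2)$. Finally, $\mathcal I_m$ denotes any sum of $m$ atoms whose factors are orthonormal in each of the three modes.

## II. Worst-Case Rate Formulation

### A. Runs of matching pursuit

A dictionary $D$ is a family of unit vectors in a Hilbert space, and $\|r\|_D=\sup_{d\in D}|\langle r,d\rangle|$. A *$\beta$-run* is a sequence
$$r_{k+1}=r_k-\alpha_kg_k,\qquad g_k\in D,\qquad \alpha_k=\langle r_k,g_k\rangle,\qquad |\alpha_k|\ge\beta\|r_k\|_D. \tag{1}$$
It is *exact* if $\beta=1$.

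We use the cost $F(\mathcal W)=\frac12\|\mathcal W-\mathcal B\|_F^2$. This is a special case of both problems in [1]: completion with all entries observed, and multitask learning with orthogonal designs. The residuals $\mathcal R_k=\mathcal B-\mathcal W^{(k)}$ of HoMP are then precisely the $\beta$-runs over the atoms. Subtracting a rank-one tensor $\mathcal X$ from $\mathcal R$ is an update of this form if and only if $\langle\mathcal R-\mathcal X,\mathcal X\rangle=0$, and then $|\alpha|=\|\mathcal X\|_F$.

Let $a_N(\beta)$ be the supremum of the exponents $a$ for which
$$\|\mathcal R_k\|_F\le Ck^{-a}\|\mathcal B\|_* \tag{2}$$
holds for all $\beta$-runs of order $N$, with $C$ independent of the size.

### B. General dictionaries

Let $\gamma_*=1.152\ldots$ be the root of
$$(1+\gamma)^{\frac1{2+\gamma}}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma, \tag{3}$$
and put $a_*=\gamma_*/(4+2\gamma_*)$. We use the following result of Klusowski and Siegel [10, Sect. 2.1, Propositions 1 and 2].

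**Fact.** For every $a\in(a_*,1/2)$, there are a dictionary and an exact run with positive coefficients such that $r_0$ is a combination of two dictionary elements and
$$|r_k|=c_0(k+k_0)^{-a}\qquad(k\ge0) \tag{4}$$
for some $c_0,k_0>0$.

Since $\alpha_k^2=|r_k|^2-|r_{k+1}|^2$, both $\alpha_k$ and $\alpha_k/|r_k|$ decrease along this run. They are of order $k^{-a-1/2}$ and $k^{-1/2}$, respectively.

## III. Simulating a Dictionary by Rank-One Tensors

We replace each dictionary element by a block of many atoms. The blocks must have the prescribed correlations, and no other atom may correlate noticeably better with their combinations.

### A. Related work

For exact runs over general dictionaries, upper bounds were proved in [4], [6], [7] and lower bounds in [8], [9], [10]. Rule (1) is Temlyakov's weak greedy algorithm [5].

For tensor products, Le Bris, Lelièvre and Maday [11] applied the general upper bounds to greedy solvers, and Bazarkhanov and Temlyakov [12] studied greedy approximation of smooth functions. The survey [13] contrasts the multilinear case with the bilinear one, where the greedy expansion is optimal. Stegeman and Comon [14] showed that deflation can increase the rank, which does not bound its speed. These works leave the exponent in (2) undetermined for $N\ge3$.

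Two classical devices are used below: tensorization of a two-point inequality, as in Bonami's work on hypercontractivity [16], and Riesz products.

### B. A cube of almost norming atoms

Let $|\rho_1|,\dots,|\rho_d|\le1/100$, and choose unit vectors $u_{i,0},u_{i,1}\in\mathbb R^2$ with inner product $\rho_i$. With $\boxtimes$ denoting the Kronecker product, define for $z\in\{0,1\}^d$
$$x_z=u_{1,z_1}\boxtimes\cdots\boxtimes u_{d,z_d},\qquad \mathcal S_z=x_z^{\otimes3},\qquad \Delta=\prod_i(1+16\rho_i^4).$$
We call $(\mathcal S_z)$ a *cube*. Its Gram matrix is $\langle\mathcal S_z,\mathcal S_y\rangle=\prod_{i:z_i\ne y_i}\rho_i^3$. The interactions are cubic in the $\rho_i$, whereas the loss in the next lemma is quartic. This gap drives the construction.

**Lemma 1.** For every $\mathcal R$ in the span of a cube and every vector $y$,
$$\|\mathcal R\|_2\le\Delta\max_z|\langle\mathcal R,\mathcal S_z\rangle|,\qquad \sum_z\langle x_z,y\rangle^4\le\Delta|y|^4 .$$

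*Proof.* We use induction on $d$, the case $d=0$ being trivial. Write $\rho=\rho_1$, $\eta=\rho^3$, $u_j=u_{1,j}$ and $\mathcal R=\sum_{j=0}^1u_j^{\otimes3}\boxtimes\mathcal R_j$. Put $\mathcal A_j=\mathcal R_j+\eta\mathcal R_{1-j}$, so that $\langle\mathcal R,\mathcal S_{(j,z')}\rangle=\langle\mathcal A_j,\mathcal S_{z'}\rangle$. It suffices to show that $\|\mathcal R\|_2\le(1+16\rho^4)\max_j\|\mathcal A_j\|_2$.

For unit vectors $y^1,y^2,y^3$, let $y^i_j=(u_j^\top\boxtimes I)y^i$ and $\mathcal P_j=y_j^1\otimes y_j^2\otimes y_j^3$. Then
$$\mathcal R(y^1,y^2,y^3)=\langle\mathcal A_0,\mathcal P_0\rangle+\frac{\langle\mathcal A_1-\eta\mathcal A_0,\ \mathcal P_1-\eta\mathcal P_0\rangle}{1-\eta^2}.$$
Set $t_i^2=1-|y_0^i|^2$ and $t^2=\frac13\sum_it_i^2$. Since $|y_0^i|^2+|y_1^i|^2\ge1-|\rho|$, we may assume $t^2\le0.505$ after exchanging the labels $0$ and $1$. Also $|y_1^i-\rho y_0^i|\le t_i$. Hence
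$$\|\mathcal P_0\|_*\le(1-t^2)^{3/2}\le1-t^2,\qquad \|\mathcal P_1-\eta\mathcal P_0\|_*\le t^3+3|\rho|t^2+3\rho^2t .$$
It follows that
$$\|\mathcal P_0\|_*+\frac{\|\mathcal P_1-\eta\mathcal P_0\|_*}{1-|\eta|}\le1-\frac{t^2}4+4\rho^2t\le1+16\rho^4,$$
which proves the first inequality.

For a single unit vector $y$, the same notation gives
$$|y_0|^4+|y_1|^4\le(1-t^2)^2+(t+|\rho|)^4\le1-0.9t^2+4|\rho|^3t+\rho^4\le1+16\rho^4 .$$
The second inequality follows by applying the induction hypothesis to $y_0$ and $y_1$. ∎

### C. Prescribing the Gram matrix

Let $(d_b)_{b\le n}$ and $(d'_z)_{z\in Z}$ be finite lists of unit vectors, with Gram matrices $I+A$ and $I+A'$. Repeated vectors are allowed. The second list *$\varepsilon$-simulates* the first if $Z$ contains disjoint ordered blocks $Z_1,\dots,Z_n$ of a common size $M$ such that
$$\Big|\sum_{y\in P}A'_{zy}-\frac{|P|}{M}A_{b(z),b}\Big|\le\varepsilon \tag{5}$$
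for every $z\in Z$, every $b$ and every initial segment $P$ of $Z_b$. Here $b(z)$ is the block containing $z$, and $A_{b(z),b}=0$ if there is none.

This relation composes. If a third list $\varepsilon'$-simulates the second, then it $(\varepsilon+M\varepsilon')$-simulates the first, with concatenated blocks. Indeed, each new partial sum is within $M\varepsilon'$ of a convex combination of two consecutive partial sums in (5), or of zero for an element outside all blocks.

**Lemma 2.** For every finite list of unit vectors and every $\varepsilon>0$, some cube with $\Delta\le1+\varepsilon$ $\varepsilon$-simulates the list. The block size can be taken to be a power of two.

*Proof.* We compose two simulations.

*1) From the list to Walsh characters.* Let $G=I+A$, and let $g$ be a standard Gaussian vector in $\mathbb R^n$. There is a strictly positive even polynomial $\phi$ with
$$\mathbb E\phi(g)=1,\qquad |\mathbb E\phi(g)g_bg_{b'}-G_{bb'}|<\varepsilon .$$
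To see this, let $h$ be the density of $N(0,G+\delta I)$ relative to the law of $g$. Approximate $\sqrt h$ by an even polynomial $p$ in the $L^2$ space of that law with weight $1+|g|^2$, where polynomials are dense. Then normalize $p^2+\delta$, with $\delta$ small.

Let $M$ be a large power of two. For uniform signs $\omega\in\{\pm1\}^{[n]\times[M]}$, put
$$\xi_b=M^{-1/2}\sum_l\omega_{b,l},\qquad \Phi=\phi(\xi)/\mathbb E\phi(\xi).$$
The characters $\chi_T=\prod_{u\in T}\omega_u$ are unit vectors in $L^2(\Phi\,d\omega)$, with inner products $\hat\Phi(T\triangle T')$. Let block $b$ consist of the singletons $\{(b,l)\}$.

The moments of $\xi$ converge to those of $g$, and $\Phi$ is invariant under permutations within blocks. Expanding $\mathbb E\Phi\xi_b\xi_{b'}$ therefore shows that, for large $M$ and $(b,l)\ne(b',l')$,
$$\big|M\hat\Phi(\{(b,l),(b',l')\})-A_{bb'}\big|\le\varepsilon .$$
This gives (5) when $z$ is a singleton.

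Next, $\hat\Phi(T)=0$ if $|T|$ is odd or exceeds $\deg\phi$. If $4\le|T|\le\deg\phi$, the orbit of $T$ has at least $cM^4$ elements. As $\mathbb E\Phi^2=O(1)$, Parseval's identity gives $\hat\Phi(T)=O(M^{-2})$. When $T$ is not a singleton, at most three of the sets $T\triangle\{u\}$ have size two, and none is empty. So $\sum_u|\hat\Phi(T\triangle\{u\})|=O(1/M)$, which gives (5) in the remaining case.

*2) From Walsh characters to a cube.* Now fix $\Phi$, index the characters by $\mathbb F_2^m$, and expand $\log\Phi=\sum_wh_w\chi_w$. Let $Q=2^s$ be large. Take one cube coordinate for each $i=(w,q)\in\mathbb F_2^m\times\mathbb F_2^s$, with $\rho_i^3=h_w/Q$. Then $\sum_i\rho_i^4=O(Q^{-1/3})$, so $\Delta\to1$.

Call the fibers of the surjective linear map $\pi(z)=\sum_iz_i\,i$ *cells*. The block of $\chi_v$ is the union of the $Q$ cells $\pi^{-1}(v,p)$, ordered cell by cell.

Fix $z$. The sum of $\langle\mathcal S_z,\mathcal S_y\rangle$ over the cell $\pi(y)=\pi(z)+(v,p)$ is the Fourier coefficient at $(v,p)$ of the Riesz product
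$$\Psi(\omega,\omega')=\prod_{w,q}\big(1+h_w\chi_w(\omega)\chi_q(\omega')/Q\big).$$
For $\omega'=(1,\dots,1)$, this equals $\Phi_Q=\prod_w(1+h_w\chi_w/Q)^Q$, which tends to $\Phi$. For every other $\omega'$, it equals the constant $\kappa_Q=\prod_w(1-h_w^2/Q^2)^{Q/2}$, which tends to $1$. After the diagonal term $y=z$ is removed, the sum over the cell is thus
$$(\kappa_Q-1)\mathbf 1_{(v,p)=0}+\frac1Q\big(\hat\Phi_Q(v)-\kappa_Q\mathbf 1_{v=0}\big).$$
This proves (5), with error $o(1)$, for segments made of whole cells. The same formula with $|h_w|$ in place of $h_w$ bounds the sum of absolute values over one cell by $O(1/Q)$. Hence (5) holds for all initial segments. ∎

**Proposition 1 (Simulation).** Let $D=(d_b)_{b\le n}$ be unit vectors and let $\varepsilon>0$. There are a power of two $M$ and unit vectors $x_{b,l}$, $l\le M$, such that
$$\sum_{b,l}\langle x_{b,l},y\rangle^4\le(1+\varepsilon)|y|^4\quad\text{for all }y, \tag{6}$$
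and the following holds. Let $\mathcal R=\sum c_{b,l}x_{b,l}^{\otimes3}$, where $|c_{b,l}|\le\Gamma$ and each sequence $(c_{b,l})_l$ changes value at most once. Let $\bar c_b$ be its mean, and put $v_{b,l}=c_{b,l}+\sum_{b'\ne b}\bar c_{b'}\langle d_{b'},d_b\rangle$. Then
$$\|\mathcal R\|_2\le\max_{b,l}|v_{b,l}|+\varepsilon\Gamma,\qquad |\mathcal R(x_{b,l},x_{b,l},\cdot)-v_{b,l}x_{b,l}|\le\varepsilon\Gamma. \tag{7}$$

*Proof.* Apply Lemma 2 with a much smaller accuracy $\varepsilon'$, and let the $x_{b,l}$ be the vectors of block $b$. Each coefficient sequence is a combination of two indicators of initial segments. By (5), $\langle\mathcal R,\mathcal S_z\rangle$ is therefore within $3n\varepsilon'\Gamma$ of $v_{b,l}$ on the blocks, and of zero elsewhere. Lemma 1 gives (6) and the first part of (7).

For the second part, let $V=\max_y|\langle\mathcal R,\mathcal S_y\rangle|=O(n\Gamma)$ and $\mathcal R'=\mathcal R+3V\mathcal S_z$. Among the atoms of the cube, $\mathcal S_z$ has the largest correlation with $\mathcal R'$. Thus
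$$|\mathcal R'(x_z,x_z,\cdot)|\le\|\mathcal R'\|_2\le\Delta\,\mathcal R'(x_z).$$
The component of $\mathcal R(x_z,x_z,\cdot)$ orthogonal to $x_z$ consequently has norm at most $4V\sqrt{\Delta^2-1}$. ∎

For $r=\sum_bc_bd_b$, write $\mathcal U(c)=\sum_{b,l}c_bx_{b,l}^{\otimes3}$. A *sweep* of block $b$ passes through the tensors $\mathcal U(c)-\alpha\sum_{l\le m}x_{b,l}^{\otimes3}$ for $m=0,\dots,M$. For these tensors,
$$v_{b,l}=\langle r,d_b\rangle\ \ (l>m),\qquad \max|v|\le\max(\|r\|_D,\|r-\alpha d_b\|_D). \tag{8}$$
Indeed, each $v_{b',l}$ is a convex combination of $\langle r,d_{b'}\rangle$ and $\langle r-\alpha d_b,d_{b'}\rangle$.

## IV. Convergence Rate Analysis

### A. Exact selection

During a sweep, all remaining atoms of the block are nearly optimal. We perturb them so that consecutive atoms are slightly negatively correlated. Removing one atom then makes its successor strictly the best.

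**Theorem 1 (Universality of exact HoMP).** Let $(r_k)$ be an exact run over any dictionary, with $\alpha_0\ge\alpha_1\ge\cdots>0$ and with $r_0=\sum_bc_bd_b$ a finite combination of dictionary elements. For every $K$ and $\delta>0$, there are $M$ and a symmetric third-order tensor $\mathcal B$ with
$$\|\mathcal B\|_*\le M\Big(\sum_b|c_b|+\delta\Big)$$
whose first $KM$ exact HoMP iterations are uniquely determined. For $k<K$, iterations $kM,\dots,kM+M-1$ have coefficients within $\delta$ of $\alpha_k$. For $k\le K$, the squared residual norm after $kM$ iterations is within $\delta M$ of $M|r_k|^2$.

*Proof.* Fix a small $\tau\in(0,1)$ and let $\kappa\to0$. The $O(\cdot)$ and $o(\cdot)$ terms may depend on $\tau$, $K$ and the run. They are uniform in $M$ and in all indices.

Apply Proposition 1, with $\varepsilon=\kappa^{16}$, to the list of the $d_b$ followed by $g_0,\dots,g_{K-1}$. Enumerate the vectors of the last $K$ blocks as $x_0,\dots,x_{J-1}$, where $J=KM$. Put $\lambda_j=\alpha_{\lfloor j/M\rfloor}$ and $\mathcal R_j=\mathcal U(c)-\sum_{i<j}\lambda_ix_i^{\otimes3}$. By (7) and (8),
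$$\|\mathcal R_j\|_2\le\lambda_j+O(\varepsilon),\quad \mathcal R_j(x_j)=\lambda_j+O(\varepsilon),\quad \mathcal R_j(x_l,x_l,\cdot)=\mathcal R_j(x_l)x_l+O(\varepsilon). \tag{9}$$
By (6), we also have $\sum_{i\ne l}\langle x_i,x_l\rangle^4\le\varepsilon$.

*1) Construction.* In a new subspace, take unit vectors $u_0,\dots,u_{J-1}$ with $\langle u_i,u_{i+1}\rangle=-\kappa$ and all other pairs orthogonal. Define
$$y_i=x_i+\tau u_i,\qquad \nu=\sqrt{1+\tau^2},\qquad p_i=y_i/\nu,\qquad \mathcal V_i=y_i^{\otimes3}-x_i^{\otimes3}.$$
If $|i-l|\ge2$, then $\mathcal V_i(y_l)=0$ and
$$\mathcal V_i(y_l,\cdot,\cdot)=\tau\langle x_i,x_l\rangle\,(x_iu_i^\top+u_ix_i^\top+\tau u_iu_i^\top).$$
By Hölder's inequality with exponents $4,4,2$, any combination of these matrices with bounded weights has operator norm $O(\kappa^4)$. If $|i-l|=1$, then $\langle y_i,y_l\rangle=-\tau^2\kappa+O(\kappa^4)$. So for every index set $P$ not containing $l$,
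$$\sum_{i\in P}\lambda_i\mathcal V_i(y_l,\cdot,\cdot)=O(\kappa),\qquad \sum_{i\in P}\lambda_i\mathcal V_i(y_l,y_l,\cdot)=O(\kappa^2). \tag{10}$$

By (9) and (10), the vector $f_l=(\mathcal R_{l+1}+\sum_{i>l}\lambda_i\mathcal V_i)(y_l,y_l,\cdot)$ is $O(\kappa^2)$. Let $u_l^*\in\operatorname{span}(u_i)$ satisfy $\langle u_l^*,y_i\rangle=\mathbf 1_{i=l}$, and set
$$\mathcal C=-\sum_l\Big(f_l\otimes u_l^*\otimes u_l^*+u_l^*\otimes f_l\otimes u_l^*+u_l^*\otimes u_l^*\otimes f_l-2\langle f_l,y_l\rangle(u_l^*)^{\otimes3}\Big).$$
Then $\mathcal C(y_l,y_l,\cdot)=-f_l$. Since $\sum_l\langle u_l^*,v\rangle^2=O(|v|^2)$, we have $\|\mathcal C\|_2=O(\kappa^2)$ and $\|\mathcal C\|_*=O(\kappa^2M)$.

Finally, let
$$\mathcal T_j=\mathcal R_j+\sum_{i\ge j}\lambda_i\mathcal V_i+\mathcal C,\qquad \mathcal B=\mathcal T_0 .$$
By construction,
$$\mathcal T_j-\mathcal T_{j+1}=\lambda_j\nu^3p_j^{\otimes3},\qquad \mathcal T_j(p_j,p_j,\cdot)=\lambda_j\nu^3p_j. \tag{11}$$
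We must show that $p_j^{\otimes3}$ is the unique best atom for $\mathcal T_j$.

*2) Locating a maximizer.* Let the unit vector $v$ maximize $\mathcal T_j(v)$, so that $\mathcal T_j(v)\ge\lambda_j\nu^3$. Write $v=v'+v''$, where $v''$ is the projection onto $\operatorname{span}(u_i)$. With $s_i=\langle x_i,v\rangle$ and $t_i=\langle u_i,v\rangle$,
$$\mathcal T_j(v)=\mathcal R_j(v')+3\tau\sum_{i\ge j}\lambda_is_i^2t_i+3\tau^2\sum_{i\ge j}\lambda_is_it_i^2+\tau^3\sum_{i\ge j}\lambda_it_i^3+o(1).$$
We have $\sum_it_i^2\le(1+2\kappa)|v''|^2$. Together with (6) and (9), this bounds the four terms, up to $o(1)$, by the corresponding terms in the expansion of $\lambda_j(|v'|+\tau|v''|)^3$. That quantity is at most $\lambda_j\nu^3$. Hence all four bounds are tight up to $o(1)$, and $(|v'|,|v''|)=(1,\tau)/\nu+o(1)$.

Tightness of the fourth bound gives an index $l\ge j$ with $\lambda_l=\lambda_j-o(1)$ and $t_l=|v''|-o(1)$. In particular $\sum_{i\ne l}t_i^2=o(1)$. The third bound then gives $s_l=|v'|-o(1)$, so $v=p_l+o(1)$. The first gives $\mu:=\mathcal R_j(x_l)=\lambda_j+o(1)$.

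*3) Curvature.* For a unit vector $w\perp x_l$, average $\mathcal R_j$ over the two points $x_l\cos\varphi\pm w\sin\varphi$. This gives
$$\mu\cos^3\varphi+3\cos\varphi\sin^2\varphi\,\mathcal R_j(x_l,w,w)\le\lambda_j+o(1).$$
Letting $\varphi\to0$ slowly yields $\mathcal R_j(x_l,w,w)\le\lambda_j/2+o(1)$. By (9), the matrix $H=\mathcal R_j(x_l,\cdot,\cdot)-\lambda_lx_lx_l^\top$ satisfies $Hx_l=o(1)$. Thus $H\preceq(\lambda_j/2+o(1))I$.

By (10), $\mathcal T_j(y_l,\cdot,\cdot)=H+\lambda_l\nu^2y_ly_l^\top+o(1)$. Consequently $\mathcal T_j(p_l)=\lambda_j\nu^3+o(1)$, and $\mathcal T_j(p_l,w,w)\le\lambda_j/(2\nu)+o(1)$ for unit $w\perp p_l$. Since $\nu>1$, Taylor expansion gives a constant $c>0$ such that, for small $h\ge0$,
$$\mathcal T_j\big(\sqrt{1-h^2}\,p_l+hw\big)\le\mathcal T_j(p_l)+3Gh-ch^2. \tag{12}$$
Here $G$ is the norm of the component of $\mathcal T_j(p_l,p_l,\cdot)$ orthogonal to $p_l$.

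*4) Order of selection.* Suppose that $l>j$, and put $\zeta=\mu-\lambda_l=o(1)$. From $\mathcal T_j=\mathcal T_l+\mathcal R_j-\mathcal R_l+\sum_{j\le i<l}\lambda_i\mathcal V_i$ and (9)–(11), we get
$$G=O(|\zeta|+\kappa^2),\qquad \mathcal T_j(y_l)=\lambda_l\nu^6+\zeta-\lambda_{l-1}\tau^6\kappa^3+O(\kappa^6).$$
Moreover,
$$\lambda_j\nu^6-\lambda_l\nu^6-\zeta=(\nu^6-1)(\lambda_j-\lambda_l)+(\lambda_j-\mu)\ge\tau^2|\zeta|-O(\varepsilon).$$
Now (12) gives, for some constant $c'>0$,
$$\mathcal T_j(v)\le\lambda_j\nu^3-c'(|\zeta|+\kappa^3)+O(\zeta^2+\kappa^4)<\lambda_j\nu^3,$$
a contradiction. Hence $l=j$. Then $G=0$ by (11), and (12) forces $v=p_j$.

By (12) and compactness, $p_j$ still maximizes the cubic form of $\mathcal T_j-\eta p_j^{\otimes3}$ for some $\eta>0$. By Banach's theorem, this tensor has spectral norm $\lambda_j\nu^3-\eta$. So every atom $\mathcal S\ne p_j^{\otimes3}$, symmetric or not, has $\langle\mathcal T_j,\mathcal S\rangle<\lambda_j\nu^3$.

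*5) Norms.* We have
$$\|\mathcal B\|_*\le M\sum_b|c_b|+\big((1+\tau)^3-1\big)M\sum_{k<K}\alpha_k+o(M).$$
Summing (7) against the coefficients of $\mathcal R_J$ gives $\|\mathcal R_J\|_F^2=M|r_K|^2+o(M)$. The same then holds for $\mathcal T_J=\mathcal R_J+\mathcal C$. The earlier residual norms follow from $\|\mathcal T_j\|_F^2=\|\mathcal T_{j+1}\|_F^2+\lambda_j^2\nu^6$. Taking $\tau$, and then $\kappa$, small enough completes the proof. ∎

**Corollary 1.** For $N\ge3$, even exact runs do not satisfy (2) with $a=1/2$.

*Proof.* Apply Theorem 1 to the run (4). At $k=KM$, the ratio $\sqrt k\,\|\mathcal R_k\|_F/\|\mathcal B\|_*$ is at least a constant times $\sqrt K|r_K|$, which is unbounded. ∎

### B. Inexact selection

The replication factor $M$ prevents Theorem 1 from determining an exponent. With $\beta<1$, the simulation can be restarted on its own output, so that $M$ is paid for only once. The tool is a way to exchange the factors of many atoms at a constant cost.

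Fix a small $\theta>0$. Call a family of unit vectors $(b_l)$ *thin* if $\sum_l\langle b_l,v\rangle^4\le(1+\theta)|v|^4$ for all $v$. Orthonormal families are thin. By Hölder's inequality, three families of unit vectors satisfy
$$\sum_l|\langle y_l\otimes b_l\otimes c_l,\mathcal S\rangle|\le1+\theta\quad\text{for every atom }\mathcal S \tag{13}$$
if one is orthonormal and the other two are thin, or if two are orthonormal.

**Lemma 3 (Replacing one mode).** Let $\mathcal R=\sum_ls_l\,y_l\otimes b_l\otimes c_l+\mathcal E$, where $|s_l-1|\le\theta$ and $\|\mathcal E\|_2\le\theta^2$. Assume that:

1. the atoms $y_l\otimes b_l\otimes c_l$ satisfy (13) and are orthogonal to each other and to $\mathcal E$;
2. the families $(b_l)$ and $(c_l)$ are thin;
3. the vectors $y_l'$ have norm at most one and are orthogonal to all $y_i$ and to the mode-1 space of $\mathcal E$;
4. the initial partial sums of $\sum_ly_l'\otimes b_l\otimes c_l$ have spectral norm at most $2$.

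Then a $(1-C\theta)$-run leads from $\mathcal R$ to $\theta^2\sum_ly_l'\otimes b_l\otimes c_l+\mathcal E$, where $C$ is absolute. The same holds in the other two modes.

*Proof.* Take new orthonormal vectors $w_l$. In a first round, subtract in order
$$\mathcal X_l=\big((s_l-\theta^2)y_l-\theta^2y_l'-\mu_lw_l\big)\otimes b_l\otimes c_l .$$
The inner product of $\mathcal X_l$ with the resulting residual is $\theta^2(s_l-\theta^2)-\theta^4\zeta_l-\mu_l^2$, where
$$\zeta_l=\Big\langle\sum_{i\le l}y_i'\otimes b_i\otimes c_i,\ y_l'\otimes b_l\otimes c_l\Big\rangle\in[-2,2].$$
Choose $\mu_l=\theta(1+O(\theta))$ to make it zero. Throughout this round, $\|\mathcal X_l\|_F=1+O(\theta)$ and the residual has spectral norm at most $1+O(\theta)$.

In a second round, subtract $(\theta^2y_l+\mu_lw_l)\otimes b_l\otimes c_l$. This tensor is orthogonal to what remains and has norm $\theta(1+O(\theta))$. By (13), applied also to $(w_l),(b_l),(c_l)$, the residual has spectral norm at most $\theta(1+O(\theta))$ throughout the round. ∎

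**Proposition 2 (One generation).** Let $\beta<1$ and $a>a_*$. There are a power of two $m$, an integer $L\ge2$ and a number $\sigma\ge L^{-a-1/2}$ such that a finite $\beta$-run leads from $\mathcal I_m$ to a tensor $\sigma\mathcal I_{Lm}\oplus\mathcal E$.

*Proof.* All steps below have ratio $1-O(\theta)$ with an absolute constant. Fix $\theta$ so that this ratio is at least $\beta$. Take the run (4) with an exponent $a'\in(a_*,\min(a,1/2))$, scaled so that $r_0=c_1d_1+c_2d_2$ with $|c_1|+|c_2|\le1$.

For large $K$, put $L_0=\lceil|r_K|^2/\alpha_K^2\rceil$ and $\lambda=|r_K|/\sqrt{L_0}$. Define
$$h_i=\frac{r_K}{\lambda L_0}+h_i'\qquad(i\le L_0),$$
where the $h_i'$ lie in a new subspace and have inner products $\mathbf 1_{i=j}-1/L_0$. The $h_i$ are orthonormal, and $r_K=\lambda\sum_ih_i$.

Let $D$ be the list $d_1,d_2,g_0,\dots,g_{K-1},h_1,\dots,h_{L_0}$. Since $\alpha_k/|r_k|$ decreases, $|\langle r_k,h_i\rangle|\le|r_k|/\sqrt{L_0}\le\alpha_k$ for $k\le K$. Also $|\langle h_i,d\rangle|\le\alpha_K/(\lambda L_0)$ for every original element $d$, and $\alpha_K/\lambda\to1$. So for large $K$,
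$$\|r_k\|_D\le\alpha_k\ \ (k\le K),\qquad \Big\|\sum_it_ih_i\Big\|_D\le1+\theta\ \ (0\le t_i\le1). \tag{14}$$

Now let $\delta\to0$ with $K$ fixed, and apply Proposition 1 to $D$ with $\varepsilon=\delta^2$. Put $m=2M$, and place $\mathcal I_m$ orthogonally to the vectors $x_{b,l}$.

*1) Entering the simulation.* Apply Lemma 3 in each of the three modes. In the first two modes, the replacement vectors are the $x_{b,l}$ with $b=1,2$. In the third, they are the $c_bx_{b,l}$. The hypotheses follow from (6) and (13), and from (7) for the last partial sums. We arrive at $\theta^6\mathcal U(c)$, and we drop the factor $\theta^6$ for now.

*2) Following the run.* Define slightly shortened steps by $r_0'=r_0$ and
$$\alpha_k'=(1-\delta)\langle r_k',g_k\rangle,\qquad r_{k+1}'=r_k'-\alpha_k'g_k .$$
Then $r_k'=r_k+o(1)$. Sweep the blocks of $g_0,\dots,g_{K-1}$ in order. At a vector $x$ in the block of $g_k$, with current residual $\mathcal R$, take a new unit vector $w$ and subtract
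$$(\alpha_k'x-\mu w)\otimes x\otimes x,\qquad \mu^2=\alpha_k'\big(\mathcal R(x)-\alpha_k'\big). \tag{15}$$
The terms $\mu w\otimes x\otimes x$ left behind do not affect later values $\mathcal R(x)$. By (7) and (8), $\mathcal R(x)=\langle r_k',g_k\rangle+O(\delta^2)$. Hence $\mu^2$ is positive and $O(\delta)$, and (15) is a valid update.

By (13), the terms left behind have total spectral norm $o(1)$. By (8) and (14), every step therefore has ratio $1-o(1)$. By (7), the final residual is $\lambda(\sum_lx_l^{\otimes3}+\mathcal E_0)$ with $\|\mathcal E_0\|_2=o(1)$. Here $x_l$ ranges over the $L_0M$ vectors in the blocks of the $h_i$. We drop the factor $\lambda$ as well.

*3) Leaving the simulation.* Sweep these blocks using (15), with $1-\theta^{10}$ in place of $\alpha_k'$. Now $\mathcal R(x_l)=1+o(1)$, and the steps have ratio $1-O(\theta)$ by (8) and (14). The result is
$$\theta^5\sum_ls_l\,w_l\otimes x_l\otimes x_l+\mathcal E_1,\qquad |s_l-1|\le\theta,\qquad \|\mathcal E_1\|_2\le2\theta^{10},$$
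where $\mathcal E_1=\theta^{10}\sum_lx_l^{\otimes3}+\mathcal E_0$ does not involve the $w_l$. Apply Lemma 3 in modes 2 and 3, with new orthonormal vectors. The relative sizes of $\mathcal E_1$ in these two applications are at most $2\theta^5$ and $2\theta^3$, as the lemma permits. We obtain $\theta^9\mathcal I_{L_0M}\oplus\mathcal E_1$.

Restoring the factors gives $\sigma=\theta^{15}\lambda$. Take $L=\lfloor L_0/2\rfloor$ and absorb any remaining diagonal entries into $\mathcal E$. Since $L\asymp K$ and $\lambda\asymp K^{-a'-1/2}$, while $\theta$ is independent of $K$, we have $\sigma\ge L^{-a-1/2}$ for large $K$. ∎

**Theorem 2 (Slow convergence for a rank-one target).** Let $N\ge3$, $0<\beta<1$ and $a>a_*$. There is $c>0$ such that, for every $n$, every atom $\mathcal B\in(\mathbb R^n)^{\otimes N}$ has a $\beta$-run with
$$\|\mathcal R_k\|_F\ge c\,k^{-a}\qquad(1\le k<n).$$

*Proof.* We may take $N=3$. We first show that a $\beta$-run leads from $\mathcal I_j=\sum_le_l^{\otimes3}$ to a positive multiple of $\mathcal I_{2j}$.

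Let $\varphi=\theta^2$ and $v_l=e_l\cos\varphi+e_l'\sin\varphi$, with new unit vectors $e_l'$. Take one step with each atom $e_l\otimes v_l\otimes v_l$. These steps have ratio $\cos^2\varphi$. The remaining slice $e_le_l^\top-\cos^2\varphi\,v_lv_l^\top$ has the two nonzero eigenvalues $\pm\varphi(1+O(\varphi))$. Diagonalize the slices and apply Lemma 3 in mode 1, with new orthonormal vectors. This gives a multiple of $\mathcal I_{2j}$.

A fixed number of steps thus leads from $\mathcal B=\mathcal I_1$ to a multiple of the tensor $\mathcal I_m$ of Proposition 2. It suffices to continue from $\mathcal I_m$.

We maintain the residual as a direct sum of *live* and *waste* summands. A live summand of depth $i$ is $\sigma^i$ times a residual of the run in Proposition 2, carried out in its own subspaces. When that run ends, the summand splits into $L$ live summands of depth $i+1$ and one waste summand.

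At each iteration, we advance a summand of largest spectral norm. A live summand takes its next step, and a waste summand takes an exact step. This is a $\beta$-run, because the spectral norm of a direct sum is the maximum over its summands.

After $k$ steps there are $P\le1+Lk$ live summands, and their depths satisfy $\sum_{p\le P}L^{-i_p}=1$. Frobenius norms do not increase along a run, so a live summand of depth $i$ has norm at least $\sigma^{i+1}$. By convexity,
$$\|\mathcal R_k\|_F^2\ge\sigma^2\sum_{p\le P}\big(L^{-i_p}\big)^{2a+1}\ge\sigma^2P^{-2a}\ge\sigma^2(1+Lk)^{-2a}.$$
Finally, $\mathcal B$ and the first $n-1$ atoms span at most $n$ dimensions in each mode. So this part of the run fits in $(\mathbb R^n)^{\otimes3}$. ∎

**Theorem 3 (The sharp exponent).** For every $N\ge3$,
$$a_N(\beta)\le a_*\quad(0<\beta<1),\qquad \lim_{\beta\uparrow1}a_N(\beta)=a_* .$$

*Proof.* The inequality follows from Theorem 2. For the limit, we adapt the upper bound method of [6], [7] to inexact selection.

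Let $\|\mathcal B\|_*\le1$, $e_k=\|\mathcal R_k\|_F^2$ and $b_k=1+\sum_{j<k}|\alpha_j|$, so that $\|\mathcal R_k\|_*\le b_k$. For $j\le k$, writing $e_j=\langle\mathcal R_j,\mathcal R_j-\mathcal R_k\rangle+\langle\mathcal R_j,\mathcal R_k\rangle$ gives
$$\beta e_j\le|\alpha_j|(b_k-b_j)+|\alpha_k|b_j. \tag{16}$$
Let $q(t)=|\alpha_k|$ on $[b_k,b_{k+1})$, let $q(t)=0$ for $t\ge\sup_kb_k$, and put $e(t)=e_0-\int_1^tq$. Then $e(b_k)=e_k$. Since $|\alpha_k|\le1$ and $\alpha_k\to0$, (16) implies
$$\beta e(t)\le(xt+1)\,q(t)+t\,q((1+x)t)\qquad(t\ge1,\ x>0). \tag{17}$$

Take $x=(1+\gamma_*)^{1/(2+\gamma_*)}-1=0.275\ldots$ and $\psi(\gamma)=\gamma\,[x+(1+x)^{-\gamma-1}]$. The function $\psi$ is strictly increasing on $[1,\gamma_*]$, and $\psi(\gamma_*)=1$ by (3). Fix $\gamma\in(1,\gamma_*)$ and $\beta>\psi(\gamma)$, and put $\eta=(\beta-\psi(\gamma))/\gamma$.

For $T\ge1$, let $J=\int_1^Te(t)t^{\gamma-1}dt$ and $P=e(T)T^\gamma$. Integration by parts and $\int_T^\infty q\le e(T)$ give
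$$\int_1^Tq\,t^\gamma dt\le1-P+\gamma J,\qquad \int_1^{(1+x)T}q\,t^\gamma dt\le1-P+\gamma J+(1+x)^\gamma P .$$
Multiply (17) by $t^{\gamma-1}$ and integrate over $[1,T]$, using $t^{\gamma-1}\le\eta t^\gamma+\eta^{1-\gamma}$. We obtain
$$\beta J\le(\psi(\gamma)+\gamma\eta)J+\Big[\frac{1-(1+x)^{-\gamma}}{1+x}-x-\eta\Big]P+C .$$
The terms in $J$ cancel. The bracket is at most $-\eta$, since $1-(1+x)^{-\gamma}\le\gamma x$ and $\gamma\le1+x$. Hence $e_kb_k^\gamma\le C/\eta$.

By (16) with $j=k$, we get $|\alpha_k|\ge\beta e_k/b_k\ge c\,e_k^{1+1/\gamma}$. So $e_{k+1}\le e_k-c^2e_k^{2+2/\gamma}$, which gives $e_k=O(k^{-\gamma/(2+\gamma)})$. Thus $a_N(\beta)\ge\gamma/(4+2\gamma)$ whenever $\beta>\psi(\gamma)$. Letting $\gamma\uparrow\gamma_*$ completes the proof. ∎

### C. Cases with a faster rate

The following elementary bounds show that each hypothesis of Theorem 2 matters. The first is classical [4], [5].

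**Proposition 3.** Let $\|\mathcal B\|_*\le1$.

1. For HoRMP and HoOMP in any order, $\|\mathcal R_k\|_F\le\beta^{-1}k^{-1/2}$.
2. For HoMP with $N=2$ and $\beta\ge2/\sqrt5$, the same bound holds.
3. Let $N=3$, and suppose that in each selected atom $x\otimes y\otimes z$, the pair $(y,z)$ is a singular pair of $\mathcal R_k(x,\cdot,\cdot)$. Then HoMP satisfies $\|\mathcal R_k\|_F\le C\beta^{-1/2}k^{-1/4}$. In particular, $a_3(1)\ge1/4$.

*Proof.* Put $e_k=\|\mathcal R_k\|_F^2$.

1) The residual is orthogonal to the iterate, so $e_k=\langle\mathcal R_k,\mathcal B\rangle\le\|\mathcal R_k\|_2$. Hence $e_{k+1}\le e_k-\beta^2e_k^2$, which gives the bound.

2) Let $uv^\top$ be the atom and $Z=(I-uu^\top)\mathcal R_k(I-vv^\top)$. Then $\|\mathcal R_k\|_*\ge|\alpha_k|+\|Z\|_*$. The matrix $\mathcal R_{k+1}-Z$ is a sum of two rank-one matrices, each of norm at most $(\|\mathcal R_k\|_2^2-\alpha_k^2)^{1/2}\le|\alpha_k|/2$. So the nuclear norm never increases, and again $e_k\le\|\mathcal R_k\|_2$.

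3) A step subtracts $\alpha_k^2yy^\top$ and $\alpha_k^2zz^\top$ from the Gram matrices of the mode-2 and mode-3 unfoldings. These matrices therefore stay below those of $\mathcal B$ in the semidefinite order. Project modes 2 and 3 onto the $m$ leading left singular vectors of the corresponding unfoldings of $\mathcal B$. This removes at most $2/m$ from $e_k$ and leaves at most $m^2$ mode-1 fibers. With $m=\lceil4/e_k\rceil$, we get $\|\mathcal R_k\|_2^2\ge e_k^3/50$. Hence $e_{k+1}\le e_k-\beta^2e_k^3/50$, which gives the bound. ∎

**Remark 1.** The function $a_3$ is discontinuous at $\beta=1$, where it jumps from $0.1827\ldots$ to at least $1/4$. Theorems 2 and 3 describe what an approximation ratio alone guarantees, and a particular selection routine may do better. For example, the routine in [1] ends with a singular pair computation, so part 3 applies to it when $N=3$.

**Remark 2.** We have not determined $a_N(1)$ for $N\ge3$. Corollary 1 excludes the bound $O(k^{-1/2})$ for exact selection, but the factor $M$ in Theorem 1 is too large to yield a smaller exponent.

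## V. Conclusion

Rank-one tensors of order three can simulate an arbitrary finite dictionary, and exact deflation reproduces the slow runs of matching pursuit up to replication. When the selection step only guarantees a ratio $\beta<1$, the size-independent exponent of HoMP is at most $0.1827\ldots$, and this value is sharp as $\beta\to1$. The three updates of [1] share one linear bound but are polynomially separated on large tensors. The single extra weight of HoRMP is enough to restore the exponent $1/2$.
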